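# Minimax Policy Learning When Dropout Is Monotone in Several Short-Term Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Long-term outcomes often go missing because units with poor short-term outcomes drop out. Wu et al. (2024) study policy learning under such dropout and obtain root-$n$ regret, provided that the nuisance functions are estimated fast enough. This paper determines what is achievable when the probability of follow-up is only known to increase in each of $M$ short-term outcomes. For $M\le2$, we attain root-$n$ regret with no model for the long-term outcome. For $M\ge3$, we show that no method does, even in a randomized trial whose outcome regression is also monotone. The minimax rate for both the long-term reward and the regret is then $n^{-1/M}(\log n)^{1/M-2}$, up to constants, and we find its sharp dependence on the follow-up rate. If the short-term outcomes are known to be uniformly distributed, the estimation error falls only to $n^{-1/M}\exp\{-(c+o(1))\sqrt{\log n}\}$, and we identify the constant $c$.

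## 1. Introduction

Studies of long-term effects tend to lose the units that are doing badly. Patients whose symptoms persist miss later visits, trainees who find no work stop answering surveys, and dissatisfied users leave a platform. Analysts usually record several early indicators of this kind. They may know the direction in which each affects dropout, but rarely the functional form.

Wu et al. (2024) use this mechanism to motivate a framework for balancing short-term and long-term rewards. Their Theorem 6.4 and Proposition 6.5 state root-$n$ estimation error and regret when products of nuisance errors are $o_{\mathbb P}(n^{-1/2})$. Their Section 6.3 asserts that the theory extends to $M$ short-term outcomes. This raises the question of how many such outcomes the motivating mechanism can support.

The product condition does not answer this question, because it is sufficient but not necessary. With smooth nuisances, higher-order methods can beat the product of the errors by a power of $n$. A limit on the framework must therefore cover all estimators.

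In this article, we find the minimax rates under monotone dropout. Our contributions are as follows.

- We prove that root-$n$ regret is attainable if and only if $M\le2$, for any fixed positive weight on the long-term reward.
- For $M\ge3$, we determine the minimax error and regret up to constants, including the power of the logarithm and a phase transition in the follow-up rate.
- We construct optimal estimators that use no outcome model. The lower bounds show that a monotone outcome model would not improve their rate.
- When the short-term outcomes are known to be uniform, we show that the gain is subpolynomial and find the leading constant in its exponent.

## 2. Related Work

**Long-term effects and policy learning.** Athey et al. (2019) and Kallus and Mao (2020) use short-term outcomes to estimate long-term effects. Kitagawa and Tetenov (2018) and Athey and Wager (2021) obtain regret of order $\sqrt{d/n}$ for policy classes of VC dimension $d$. These guarantees require known or accurately estimated nuisances.

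We instead impose a qualitative restriction on dropout and ask which rate it implies.

**Shape constraints.** Xu and Otsu (2022) estimate treatment effects under univariate or single-index monotone propensity scores. Mou et al. (2022) treat outcome regressions that are monotone in one feature. In $M\ge2$ variables, Han et al. (2019) show that the minimax $L_2$ error of isotonic regression is $n^{-1/(2M)}$, up to logarithms. With two monotone nuisances, the product of these rates is $n^{-1/M}$.

Our lower bound uses their device of perturbing an antichain. For $M\ge3$, our upper bound is below the product rate and needs only one monotone function.

**Minimax estimation of functionals.** Robins and Ritov (1997) show that unrestricted missingness precludes uniform consistency. Robins et al. (2017) treat Hölder models, and Jin and Syrgkanis (2024) prove the product rate optimal in black-box models. Aronow and Lopatto (2026) give lower bounds for variance estimation under rough designs. Technically, the closest work is Zeng et al. (2024). For a covariate with $K$ categories, they place the nonparametric part of the error between $K/(n\log n)$ and $K/n$, and suggest polynomial approximation for closing the gap.

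We borrow their idea of matching moments along a line of observed-data laws, which builds on Lepski et al. (1999) and Jiao et al. (2015). Our correction of small counts follows Wu and Yang (2019). What we add is a construction that respects both monotonicity constraints and a matching estimator that applies the correction across scales. We know of no earlier work giving the rates in Theorems 4.1 and 4.2.

## 3. Problem Formulation

### 3.1. Notation and Setup

**Notation.** Let $X$ be the covariates, $A\in\{0,1\}$ the treatment, $S\in[0,1)^M$ the short-term outcomes, and $Y\in[0,1]$ the long-term outcome. The potential outcomes satisfy $S=S(A)$ and $Y=Y(A)$. The indicator $R$ equals one when $Y$ is recorded. We observe $n$ independent copies of $(X,A,S,R,RY)$ and write $\ell=\log n$.

**Assumption 3.1 (Design).**
(a) $(S(a),Y(a))\perp\!\!\!\perp A\mid X$, and $e(x)=\mathbb P(A=1\mid X=x)\in[\eta,1-\eta]$ is known.
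(b) Given $A=a$, the vector $S$ has a density bounded by a known $B\ge2$.

**Assumption 3.2 (Monotone Dropout).** $\mathbb P(R=1\mid X,A=a,S,Y)=r_a(S)$, where $r_a:[0,1)^M\to[\rho,1]$ is unknown and nondecreasing in each coordinate.

A covariate that affects dropout monotonically can be counted as a coordinate of $S$.

**Setup.** Let $\mathcal P$ be the set of laws satisfying both assumptions. Let $\mathcal P^\uparrow\subset\mathcal P$ consist of those for which $e\equiv1/2$ and
$$\tilde m_a(x,s)=\mathbb E[Y\mid X=x,S=s,A=a,R=1]$$
is nondecreasing in $s$. Let $\mathcal P_u\subset\mathcal P$ consist of those for which $e\equiv1/2$ and $S$ is uniform given $A$.

### 3.2. Formulation

Let $\Pi$ be a class of $\{0,1\}$-valued policies with VC dimension $d\ge1$, taken countable to avoid measurability issues. With $\bar S$ the average of the coordinates of $S$, define
$$\mathbb V(\pi;s)=\mathbb E[\bar S(\pi(X))],\qquad \mathbb V(\pi;y)=\mathbb E[Y(\pi(X))],\qquad U(\pi)=\mathbb V(\pi;s)+\lambda\mathbb V(\pi;y).$$
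For a model $\mathcal Q$, the minimax estimation error and regret are
$$\mathcal E_n(\mathcal Q)=\inf_{\hat{\mathbb V}}\sup_{\mathbb P\in\mathcal Q}\mathbb E\sup_{\pi\in\Pi}|\hat{\mathbb V}(\pi;y)-\mathbb V(\pi;y)|,$$
$$\mathcal R_n(\mathcal Q)=\inf_{\hat\pi}\sup_{\mathbb P\in\mathcal Q}\mathbb E\Big[\sup_{\pi\in\Pi}U(\pi)-U(\hat\pi)\Big].$$
Procedures may be randomized, and $\hat\pi$ need not belong to $\Pi$.

Throughout, $M,B,\eta$ are fixed, $n$ is sufficiently large, and
$$d\le n^{1/12},\qquad n^{-1/12}\le\rho\le1/2 .$$
Constants in $\lesssim$ and $\asymp$ depend only on $M,B,\eta$, except that they may also depend on $\rho$ and $d$ where these are declared fixed.

## 4. Optimal Rates and Challenges

### 4.1. Optimal Rates

Define
$$\varepsilon_n=\begin{cases}\sqrt{d/(n\rho)}, & M\le2,\\[4pt] \min\left\{\dfrac{(\log n/n)^{1/M}}{\rho\log^2n},\ (n\rho\log n)^{-1/M}\right\}, & M\ge3.\end{cases}$$

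**Theorem 4.1 (Minimax Error and Regret).** *For $\mathcal Q\in\{\mathcal P,\mathcal P^\uparrow\}$ and every $\lambda\ge0$,*
$$\mathcal E_n(\mathcal Q)\asymp\varepsilon_n,\qquad \mathcal R_n(\mathcal Q)\asymp\sqrt{d/n}+\lambda\varepsilon_n .$$

If $r_a$ were known, inverse weighting would give error $\sqrt{d/(n\rho)}$ for every $M$. The loss at $M\ge3$ is therefore due entirely to the unknown dropout probability. In that case, regret of order $\sqrt{d/n}$ requires $\lambda\lesssim\sqrt{d/n}/\varepsilon_n$, so the weight on the long-term reward must vanish polynomially. The two expressions in $\varepsilon_n$ cross at $\rho=1/\log^2n$, and the second applies when follow-up is rarer.

Short-term outcomes are cheap, so one may hope that knowing their law removes the obstacle. It does not.

**Theorem 4.2 (Known Short-Term Law).** *Fix $M\ge3$, $\rho$ and $d$, and let $\gamma=\log\frac{1+\sqrt\rho}{1-\sqrt\rho}$. For $\mathcal Q\in\{\mathcal P_u,\mathcal P_u\cap\mathcal P^\uparrow\}$,*
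$$\mathcal E_n(\mathcal Q)=n^{-1/M}\exp\Big\{-\frac{2+o(1)}{M}\sqrt{\gamma(M-1)\log n}\Big\}.$$

The gain over $n^{-1/M}$ exceeds every power of $\log n$ and is smaller than every power of $n$.

### 4.2. Challenges

Two difficulties arise in proving these results.

- The reward involves a ratio of observable densities. Sharp lower bounds require hiding this ratio from statistics of growing order while keeping both nuisances monotone.
- For fixed $\rho$, the target accuracy requires cells so small that most contain no respondent. The estimator must remove bias in these cells without estimating $r_a$ there consistently.

Section 5 gives the lower bounds in both theorems, and Section 6 gives the upper bounds.

## 5. Lower Bounds

Choose $x_0$ at which $\Pi$ allows both actions, and set $X\equiv x_0$ and $e\equiv1/2$. In the control arm, $S$ is uniform, $r_0\equiv1$, and $Y$ is an independent Bernoulli variable whose mean is chosen later.

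For the treated arm, divide $[0,1)^M$ into cubes of side $1/k$, indexed by $\{0,\dots,k-1\}^M$. A *layer* is the set of cubes with a given index sum. Fix a largest layer and let $K$ be its size. There are at most $Mk$ layers, so $k^{M-1}/M\le K\le k^{M-1}$.

Given $\alpha\in(0,1)$, put $b=\min(1,\rho/\alpha)$. Let $p$ be the affine function with $p(\alpha)=\min(1,\alpha/\rho)$ and $p(1)=1$. Give each cube in the layer its own parameter $t\in[\alpha,1]$, and cut it along the first coordinate into a quarter, a half and a quarter. Table 1 defines the treated arm, with $Y$ binary.

*Table 1. The treated arm.*

| Region | Density of $S$ | $r_1$ | $\tilde m_1$ |
|---|---|---|---|
| Below the layer | $1$ | $\rho$ | $0$ |
| First quarter of a layer cube | $2-p(t)$ | $\rho$ | $0$ |
| Middle half | $p(t)$ | $bt/p(t)$ | $\alpha/t$ |
| Last quarter | $2-p(t)$ | $1$ | $1$ |
| Above the layer | $1$ | $1$ | $1$ |

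The affine inequalities $\rho p(t)\le bt\le p(t)$ hold at $t=\alpha$ and $t=1$, so $r_1\in[\rho,1]$. Points in different cubes of the layer are incomparable, so $r_1$ and $\tilde m_1$ are monotone for all parameter values. Each cube has mass $k^{-M}$, with mean at its center. These laws therefore belong to $\mathcal P^\uparrow$, and the two arms have the same short-term reward.

**Lemma 5.1 (Indistinguishable Rewards).** *For an integer $L\ge1$, let*
$$\Delta=\frac{p(\alpha)-\alpha}{2}\Big(\frac{1-\sqrt\alpha}{1+\sqrt\alpha}\Big)^L .$$
*Suppose that*
$$K\Big(\frac{3nb}{Lk^M}\Big)^L\le\frac18,\qquad K\Delta^2\ge32. \tag{1}$$
*There is a prior on the laws above under which*

*(a) every estimator of $\mathbb E[Y(1)]$ errs by at least $\Delta/(4Mk)$ with probability at least $1/4$;*

*(b) every learner has regret at least $\lambda\Delta/(4Mk)$ with probability at least $1/4$.*

**Proposition 5.2 (Minimax Lower Bounds).** *The lower bounds in Theorems 4.1 and 4.2 hold.*

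The guarantees of Wu et al. (2024) concern a fixed law. The obstruction to estimation persists in that sense.

**Proposition 5.3 (A Fixed Law).** *Fix $M\ge3$ and $\rho$. For any estimators $\hat\psi_n$ and any positive sequence $c_n\to0$, some $\mathbb P\in\mathcal P^\uparrow$ satisfies*
$$\limsup_{n\to\infty}\mathbb P\big(|\hat\psi_n-\mathbb E[Y(1)]|\ge c_n\varepsilon_n\big)\ge1/4 .$$

Proposition 5.3 (see Appendix A for proofs) shows that no estimator is root-$n$ consistent at every law in the model. Thus, for $M\ge3$, monotonicity of both nuisances cannot replace the rate condition in their Theorem 6.4(b).

## 6. Policy Learning under Monotone Dropout

The method has two steps. We estimate the rewards uniformly over $\Pi$, and then maximize their weighted sum.

### 6.1. Estimation of the Long-Term Reward

Fix an arm $a$ and a known function $G=G(X,S,Y)$ with $|G|\le1$. It suffices to estimate
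$$\psi(\pi)=\mathbb E[\mathbb I(A=a)\,G\,\pi(X)].$$
Indeed, $\eta\mathbb V(\pi;y)$ is the sum of two such terms. One has $a=1$ and $G=\eta Y/e(X)$. The other has $a=0$, $G=\eta Y/(1-e(X))$, and $1-\pi$ in place of $\pi$.

Take five disjoint batches with independent Poisson sizes of mean $\nu=n/10$, and keep only their units with $A=a$. Return zero if the sizes sum to more than $n$, and clip all estimates to $[-1,1]$. The first event has probability at most $\exp(-n/6)$, so we may analyze five independent Poisson samples.

Halve the unit cube repeatedly, cycling through the coordinates. Let $\mathcal D_j$ be the resulting partition into $2^j$ boxes. Listing the lower half of each box before its upper half orders the points of the cube.

**One or two short-term outcomes.** Each unit of batch 1 receives the values $(G,X)$ of the first respondent of batch 2 that follows it in this order. It receives $G=0$ if there is none. Let $\hat\psi_{\rm hd}(\pi)$ be the sum of the received values of $G\pi(X)$, divided by $\nu$. This is a sequential hot deck (Andridge and Little, 2010).

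**Proposition 6.1 (Hot Deck).** *For every $M$, uniformly over $\mathcal P$,*
$$\mathbb E\sup_\pi|\hat\psi_{\rm hd}(\pi)-\psi(\pi)|\lesssim\sqrt{d/(n\rho)}+(n\rho)^{-1/M}.$$

For $M\le2$ this is $O(\varepsilon_n)$.

**Three or more short-term outcomes.** We construct a noisy weight $\hat w$ whose *mean* is close to $1/r_a$. Set
$$\tau_j=\frac{2B\nu2^{-j}}{\ell},\qquad H_j=\ell\min(1,\tau_j),\qquad L_j=\Big\lfloor\frac{\ell}{100\log(6\ell/H_j)}\Big\rfloor,$$
and let $J$ be the first level with $\tau_J\le\ell^{-3M}$. Then $J\lesssim\ell$, and $L_j\asymp\ell/\log(6\ell/H_j)$ for $j\le J$. With $T_L$ the Chebyshev polynomial, define coefficients $\beta_{L,i}$ by
$$F_L(y)=\frac{1-T_L(1-2y)}{2L^2y}=1-\sum_{i\ge0}\beta_{L,i}\,y^{i+1},$$
so that $\beta_{L,i}=0$ for $i>L-2$. For a count $N$, let
$$f_j(N)=\frac1{N+1}+\frac{\beta_{L_j,N}\,N!}{H_j^{N+1}} .$$
This estimates the reciprocal of a Poisson mean.

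Let $N^{(1)}_c$ count all units of batch 1 in a box $c$. For $i=2,3,4$, let $N^{(i)}_c$ count the respondents of batch $i$ in $c$. For the whole cube $o$, put $\hat D_o=N_o^{(1)}/(N_o^{(3)}+1)$. For $j\ge1$ and $c\in\mathcal D_j$, with sibling $c'$ and parent $C$, put
$$\hat D_c=\big(N^{(1)}_cN^{(2)}_{c'}-N^{(1)}_{c'}N^{(2)}_c\big)\,f_j(N^{(3)}_c)\,f_j(N^{(4)}_C).$$
The weight is $\hat w=\sum_{j=0}^J\sum_{c\in\mathcal D_j}\hat D_c\mathbb I_c$, and the estimator is
$$\hat\psi(\pi)=\frac1\nu\sum_{i\in\text{batch }5}R_i\,\hat w(S_i)\,G_i\,\pi(X_i). \tag{2}$$

**Proposition 6.2 (Multiscale Weights).** *For $M\ge3$, uniformly over $\mathcal P$,*
$$\mathbb E\sup_\pi|\hat\psi(\pi)-\psi(\pi)|\lesssim\varepsilon_n .$$

Neither estimator needs to know $\rho$ (see Appendix B for proofs). The first factor of $\hat D_c$ has mean zero whenever $r_a$ is constant on $C$. Approximation error is therefore paid only where $r_a$ varies, and monotonicity limits the total variation.

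### 6.2. Learning the Optimal Policy

Estimate $\mathbb V(\pi;s)$ by inverse propensity weighting. Its expected uniform error is $O(\sqrt{d/n})$ by Lemma B.1. Estimate $\mathbb V(\pi;y)$ as above, and let $\hat\pi$ maximize the resulting $\hat U$ over $\Pi$. The maximum exists because $\hat U$ takes finitely many values. Then
$$\mathbb E\Big[\sup_\pi U(\pi)-U(\hat\pi)\Big]\le2\,\mathbb E\sup_\pi|\hat U(\pi)-U(\pi)|\lesssim\sqrt{d/n}+\lambda\varepsilon_n .$$
Together with Proposition 5.2, this proves Theorem 4.1.

### 6.3. Extension to a Known Short-Term Law and an Unknown Propensity Score

Under $\mathcal P_u$, the mean respondent count of every box is known to within a factor $1/\rho$. Its reciprocal can then be approximated with geometrically small error. To obtain the sharp constant, a pilot sample confines the polynomials of highest degree to the places where $r_a$ changes quickly.

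**Proposition 6.3 (Localized Weights).** *The upper bound in Theorem 4.2 holds, with estimators of the form (2).*

An unknown propensity score can be handled by the usual augmentation. Let $m_1(x)=\mathbb E[Y(1)\mid X=x]$, and let $\hat e\in[\eta,1-\eta]$ and $\hat m_1\in[0,1]$ come from independent data. Estimate $\mathbb E[\pi\hat m_1]$ by a sample mean, and apply Section 6.1 to $G=\eta(Y-\hat m_1)/\hat e$. The additional bias for the treated arm is
$$\big|\mathbb E[\pi\,(e/\hat e-1)(m_1-\hat m_1)]\big|\le\eta^{-1}\|\hat e-e\|_2\|\hat m_1-m_1\|_2 .$$
The control arm is symmetric. Note that $m_1$ generally differs from the complete-case regression in Table 2 of Wu et al. (2024), because dropout depends on $S$.

## 7. Conclusion

Monotone dropout supports root-$n$ policy learning with one or two short-term outcomes and no outcome model. With three or more, it supports the slower rate of Theorem 4.1. Neither a monotone outcome regression nor a known uniform short-term law changes the power of $n$.

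Our upper bounds require a bounded density and dropout that depends only on $(A,S)$, whereas the lower bounds apply to every larger model. We have not determined whether the efficient asymptotic variance is attainable at $M=2$. The polynomial corrections establish asymptotic optimality, and we have not tested them empirically.

## References

Andridge, R. R. and Little, R. J. A. (2010). A review of hot deck imputation for survey non-response. *International Statistical Review*, 78.

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Athey, S., Chetty, R., Imbens, G. W., and Kang, H. (2019). The surrogate index. NBER Working Paper 26463.

Athey, S. and Wager, S. (2021). Policy learning with observational data. *Econometrica*, 89.

Han, Q., Wang, T., Chatterjee, S., and Samworth, R. J. (2019). Isotonic regression in general dimensions. *Annals of Statistics*, 47.

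Jiao, J., Venkat, K., Han, Y., and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory*, 61.

Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

Kallus, N. and Mao, X. (2020). On the role of surrogates in the efficient estimation of treatment effects with limited outcome data. arXiv:2003.12408.

Kitagawa, T. and Tetenov, A. (2018). Who should be treated? *Econometrica*, 86.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113.

Mou, W., Wainwright, M. J., and Bartlett, P. L. (2022). Off-policy estimation of linear functionals. arXiv:2209.13075.

Robins, J. M., Li, L., Mukherjee, R., Tchetgen Tchetgen, E., and van der Vaart, A. (2017). Minimax estimation of a functional on a structured high-dimensional model. *Annals of Statistics*, 45.

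Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16.

Timan, A. F. (1963). *Theory of Approximation of Functions of a Real Variable*. Pergamon.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wu, P., Shen, Z., Xie, F., Wang, Z., Liu, C., and Zeng, Y. (2024). Policy learning for balancing short-term and long-term rewards. *ICML*. arXiv:2405.03329.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47.

Xu, M. and Otsu, T. (2022). Isotonic propensity score matching. Preprint.

Zeng, Z., Balakrishnan, S., Han, Y., and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

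## Appendix A. Proofs of Lemma 5.1 and Propositions 5.2–5.3

We use one classical fact (Timan, 1963, §2.11; Wu and Yang, 2019). The best uniform error in approximating $1/t$ on $[\alpha,1]$ by a polynomial of degree $L$ is $\frac{1-\alpha}{2\alpha}\big(\frac{1-\sqrt\alpha}{1+\sqrt\alpha}\big)^L$. By duality, there are probability measures $\sigma_0,\sigma_1$ on $[\alpha,1]$ with the same first $L$ moments and
$$\int\frac\alpha t\,d(\sigma_1-\sigma_0)=(1-\alpha)\Big(\frac{1-\sqrt\alpha}{1+\sqrt\alpha}\Big)^L. \tag{A.1}$$

**Proof of Lemma 5.1.** Draw a fair bit $\omega$, and then draw the cube parameters $t_c$ independently from $\sigma_\omega$. Write $v=k^{-M}$ and $\psi=\mathbb E[Y(1)]$.

*Separation.* From Table 1,
$$\psi=\text{const}+v\sum_c\Big[\frac{2-p(t_c)}4+\frac{\alpha\,p(t_c)}{2t_c}\Big].$$
Each bracket lies in $[0,1]$. It equals an affine function of $t_c$ plus $p(0)\alpha/(2t_c)$, where $p(0)=(p(\alpha)-\alpha)/(1-\alpha)$. By (A.1), the two prior means of $\psi$ differ by $Kv\Delta$. Let $\bar\psi$ be their midpoint, and use it as the mean of $Y(0)$.

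Given $\omega$, the variance of $\psi$ is at most $Kv^2/4$. By Chebyshev's inequality and (1), with probability at least $7/8$,
$$(2\omega-1)(\psi-\bar\psi)\ge Kv\Delta/4\ge\Delta/(4Mk). \tag{A.2}$$

*Indistinguishability.* In the middle half of a cube, the treated-arm densities of the three observable outcomes are
$$(R,Y)=(1,1):\ b\alpha,\qquad (R,Y)=(1,0):\ b(t-\alpha),\qquad R=0:\ p(t)-bt .$$
These are affine in $t$, as are the densities in the two quarters.

If $b=1$, label an observation $c$ when it is treated and falls in the layer cube $c$. If $b<1$, then $p\equiv1$ and only the middle half depends on $t$. In that case, split the last density as $(1-b)+b(1-t)$. Give the latent label $c$ to the part with densities $b\alpha$, $b(t-\alpha)$ and $b(1-t)$, which sum to $b$.

In both cases, each label has a parameter-free probability of at most $bv$. An observation labeled $c$ has a conditional law affine in $t_c$, and an unlabeled observation has a parameter-free law.

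Condition on all labels, and suppose that none occurs more than $L$ times. The sample law is then a product over cubes of polynomials of degree at most $L$ in $t_c$. Its prior average is the same for both values of $\omega$. The two mixtures are thus within total variation distance $K\binom nL(bv)^L\le1/8$, by (1).

*Conclusion.* Every guess of $\omega$ is wrong with probability at least $7/16$. It is wrong while (A.2) holds with probability at least $5/16$. For (a), use the guess $\mathbb I(\hat\psi>\bar\psi)$. For (b), use $\hat\pi(x_0)$, noting that the wrong action has regret $\lambda|\psi-\bar\psi|$. ∎

**Proof of Proposition 5.2.**

*Theorem 4.1 for $M\ge3$.* Put $z=1/(\rho\ell^2)$, so that
$$\varepsilon_n=(\ell/n)^{1/M}\min(z,z^{1/M}). \tag{A.3}$$
Choose $L=\lceil2\ell\rceil$, $\alpha=L^{-2}$ and $k=\lceil(9nb/L)^{1/M}\rceil$. Then $b\asymp\min(1,1/z)$. Since $((L-1)/(L+1))^L\ge1/9$ and $\rho\le1/2$, we have $\Delta\asymp\min(1,z)\ge\ell^{-2}$.

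The first quantity in (1) is at most $K3^{-L}\to0$. The second diverges because $b\ge\rho$ makes $K$ grow polynomially. Finally, $\Delta/k\asymp\varepsilon_n$. Regret is nonnegative in this family, so Lemma 5.1 gives $\mathcal E_n\gtrsim\varepsilon_n$ and $\mathcal R_n\gtrsim\lambda\varepsilon_n$.

*The parametric terms.* Let $X$ be uniform on $d$ shattered points $x_i$, let $e\equiv1/2$, and take signs $\omega_i\in\{\pm1\}$. Consider two families in $\mathcal P^\uparrow$.

- $S$ is uniform, $r_a\equiv\rho$, and $Y$ is Bernoulli and independent of $S$. At $x_i$ its mean is $1/2$ under control and $1/2+\omega_ih$ under treatment, with $h=c_0\sqrt{d/(n\rho)}$.
- $Y\equiv0$, $r_a\equiv1$, and $S(0)$ is uniform. At $x_i$, the density of $S(1)$ is $1+\omega_ih\operatorname{sgn}(s_1-1/2)$, with $h=c_0\sqrt{d/n}$.

In each family, changing one sign gives a sample Kullback–Leibler divergence of $O(c_0^2)$. For small $c_0$, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) shows that every learner gets a constant expected fraction of the signs wrong at some law. A wrong sign costs $\lambda h/d$ in the first family and $h/(4Md)$ in the second. Hence
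$$\mathcal R_n\gtrsim\sqrt{d/n}+\lambda\sqrt{d/(n\rho)}.$$
In the first family, a maximizer of $\hat{\mathbb V}(\pi;y)$ has regret at most $2\lambda$ times the uniform error, up to an arbitrarily small optimization error. So $\mathcal E_n\gtrsim\sqrt{d/(n\rho)}$ as well.

*Theorem 4.2.* Take $\alpha=\rho$. Then $b=1$ and $p\equiv1$, so $S$ is uniform. With $u=\sqrt{\gamma(M-1)\ell}$, choose
$$k=\lceil(n\exp u)^{1/M}\rceil,\qquad L=\lceil(1-1/M)\ell/u\rceil+3 .$$
The first quantity in (1) is at most $k^{M-1}\exp(-uL)\le2^M\exp(-2u)\to0$. Also $\gamma L=u/M+O(1)$, so $\Delta\asymp\exp(-u/M)$ and $K\Delta^2\to\infty$. Lemma 5.1 gives $\mathcal E_n\gtrsim n^{-1/M}\exp(-2u/M)$. ∎

**Proof of Proposition 5.3.** For $j\ge1$, consider the cubes
$$E_j=[2^{-j},2^{1-j})\times[1-2^{1-j},1-2^{-j})\times[0,2^{-j})^{M-2}.$$
Points of different cubes are incomparable. In $E_j$, place a rescaled copy of Table 1 with the parameters used above for sample size $n_j$. Elsewhere use density one. Put $(r_1,\tilde m_1)=(1,1)$ at those remaining points that dominate a point of some $E_j$, and $(\rho,0)$ at the others. Both functions are monotone, because a point lying between two points of $\bigcup_jE_j$ belongs to one of the cubes. Set $Y(0)=0$.

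Give the copies independent priors from Lemma 5.1. Conditional on all copies but the $j$th, the proof of part (a) applies with $v$ replaced by $2^{-jM}v$. So, for a constant $c_0>0$, the error at sample size $n_j$ is at least $c_02^{-jM}\varepsilon_{n_j}$ with probability at least $1/4$.

Choose $n_j\uparrow\infty$ with $c_{n_j}\le c_02^{-jM}$. By the reverse Fatou lemma, the prior mean of the limit superior in the proposition is at least $1/4$. Some law therefore attains at least this value. ∎

## Appendix B. Proofs of Propositions 6.1–6.3

Fix the arm, and write $r=r_a$ and $w=1/r$. Define
$$\mathsf P(\cdot)=\mathbb P(A=a,S\in\cdot),\qquad \mathsf Q(\cdot)=\mathbb P(A=a,R=1,S\in\cdot).$$
Then $d\mathsf P=w\,d\mathsf Q$, and $\mathsf P$ has density at most $B$. Let $g_\pi(s)=\mathbb E[G\pi(X)\mid A=a,S=s]$. By Assumption 3.2, conditioning on $R=1$ does not change $g_\pi$, and $\psi(\pi)=\int wg_\pi\,d\mathsf Q$.

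For a box $c$, put $p_c=\mathsf P(c)$, $q_c=\mathsf Q(c)$, $x_c=\nu q_c$ and $w_c=p_c/q_c$. Boxes with $q_c=0$ contribute nothing. Let $w_J$ equal $w_c$ on each $c\in\mathcal D_J$.

**Lemma B.1 (Maximal Inequality).** *For independent random signed measures $\xi_i$ on the covariate space, with total variation norms $\|\xi_i\|$,*
$$\mathbb E\sup_\pi\Big|\sum_i\{\xi_i(\pi)-\mathbb E\xi_i(\pi)\}\Big|\lesssim\Big(d\sum_i\mathbb E\|\xi_i\|^2\Big)^{1/2}.$$

*Proof.* Symmetrize and condition on the measures. Put $\sigma^2=\sum_i\|\xi_i\|^2$ and let $\mu=\sigma^{-2}\sum_i\|\xi_i\|\,|\xi_i|$, a probability measure. By Cauchy–Schwarz,
$$\sum_i\xi_i(\pi-\pi')^2\le\sigma^2\|\pi-\pi'\|_{L_2(\mu)}^2 .$$
The $L_2(\mu)$ entropy of $\Pi$ at radius $\delta\le1$ is $O(d\log(2/\delta))$. Dudley's inequality therefore bounds the conditional expectation by $O(\sigma\sqrt d)$ (van der Vaart and Wellner, 1996, Theorem 2.6.4 and Corollary 2.2.8). Apply Jensen's inequality. ∎

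In particular, for i.i.d. pairs $(Z_i,X_i)$ and an independent $N\sim\text{Poisson}(\nu)$, conditioning on $N$ gives
$$\mathbb E\sup_\pi\Big|\frac1\nu\sum_{i\le N}Z_i\pi(X_i)-\mathbb E[Z\pi(X)]\Big|\lesssim\sqrt{d\,\mathbb EZ^2/n}. \tag{B.1}$$

**Lemma B.2 (Oscillation).** *If $f$ is coordinatewise monotone with range of length at most $\Lambda$, then*
$$\sum_{c\in\mathcal D_j}\operatorname{osc}_cf\le2M\Lambda\,2^{j(1-1/M)} .$$
*Moreover, $\|w-w_J\|_{L_1(\mathsf Q)}\lesssim2^{-J/M}\log(1/\rho)$.*

*Proof.* We use the standard decomposition of a grid into diagonal chains, along which all indices increase by one. On each chain the oscillations sum to at most $\Lambda$. Every chain starts at a box with some index zero, so there are at most $M2^{j-\lfloor j/M\rfloor}$ chains. For the second claim, apply the first to $\log w$, using
$$\int_c|w-w_c|\,d\mathsf Q=2\int_c(1-w_c/w)_+\,d\mathsf P\le2B2^{-J}\operatorname{osc}_c\log w .\qquad∎$$

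**Lemma B.3 (Error of Weighting).** *Let $\hat w=\sum_j\sum_{c\in\mathcal D_j}\hat D_c\mathbb I_c$ be independent of batch 5. Suppose that, within each level, the sibling pairs $(\hat D_c,\hat D_{c'})$ are independent. Then (2) satisfies*
$$\mathbb E\sup_\pi|\hat\psi-\psi|\lesssim\|\mathbb E\hat w-w\|_{L_1(\mathsf Q)}+\sqrt d\sum_j\Big(\sum_{c\in\mathcal D_j}\Big[\frac{q_c\mathbb E\hat D_c^2}{n}+q_c^2\operatorname{Var}\hat D_c\Big]\Big)^{1/2}.$$

*Proof.* Given $\hat w$, (B.1) bounds the expected uniform distance from $\hat\psi$ to $\int\hat wg_\pi\,d\mathsf Q$ by $O(\sqrt{d/n})\|\hat w\|_{L_2(\mathsf Q)}$. Split this norm over levels and use Jensen's inequality.

Next, $\int_cg_\pi\,d\mathsf Q=\kappa_c(\pi)$ for a fixed signed measure $\kappa_c$ with $\|\kappa_c\|\le q_c$. At each level, apply Lemma B.1 to the measures $(\hat D_c-\mathbb E\hat D_c)\kappa_c$, summed over sibling pairs. What remains is $\int(\mathbb E\hat w-w)g_\pi\,d\mathsf Q$, and $|g_\pi|\le1$. ∎

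**Proof of Proposition 6.1.** Map each point to the $\mathsf Q$-mass $t$ of the points preceding it. This map is one-to-one outside a null set and carries $\mathsf Q$ to Lebesgue measure on $[0,q_o]$. Regard $w$ and $g_\pi$ as functions of $t$, extended by zero. The donors form a Poisson process of rate $\nu$ on this interval. Let $D(t)$ be the first donor after $t$.

*Fluctuation.* Given the donors, (B.1) shows that $\hat\psi_{\rm hd}$ is within expected uniform distance $O(\sqrt{d/n})$ of
$$\int w(t)\,G_{D(t)}\,\pi(X_{D(t)})\,dt .$$
Let $I_i=[i/\nu,(i+1)/\nu)$. Let $\xi_{i,m}(\pi)$ be the part of this integral with $t\in I_i$ and $D(t)\in I_{i+m}$. It depends only on the donors in $I_i,\dots,I_{i+m}$, and it is nonzero with probability at most $\exp(1-m)$.

Its norm is at most $\int_{I_i}w\le1/(\nu\rho)$, and these integrals sum to at most one. Thus
$$\sum_i\mathbb E\|\xi_{i,m}\|^2\le\exp(1-m)/(\nu\rho).$$
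Apply Lemma B.1 to each residue class of $i$ modulo $m+1$, and sum over $m\ge0$. The total fluctuation is $O(\sqrt{d/(n\rho)})$.

*Bias.* Let $Z$ be exponential with mean $1/\nu$. Then $\mathbb E\hat\psi_{\rm hd}(\pi)=\mathbb E\int w(t-Z)g_\pi(t)\,dt$. With $W_y=\{w>y\}$, the bias is at most
$$\mathbb E\int|w(t-Z)-w(t)|\,dt=\int_0^{1/\rho}\mathbb E\,|(W_y+Z)\triangle W_y|\,dy .$$
For $M=1$, each $W_y$ is an interval, giving the bound $2/(\nu\rho)$.

For $M\ge2$, Lemma B.2 shows that $O(2^{i(1-1/M)})$ boxes of level $i$ meet both $W_y$ and its complement. The boxes of level at most $j$ inside $W_y$ therefore merge into $O(2^{j(1-1/M)})$ maximal boxes, each an interval in $t$. The rest of $W_y$ has volume $O(2^{-j/M})$ in the cube, and $\mathsf Q$ has density at most $B/y$ there. So the integrand is
$$O\big(2^{j(1-1/M)}/n+2^{-j/M}/y\big).$$
Choosing $2^j\asymp n/y$ makes this $O(n^{-1/M}y^{1/M-1})$. Its integral is $O((n\rho)^{-1/M})$. ∎

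**Lemma B.4 (Estimating a Reciprocal).** *Let $1\le j\le J$ and $N\sim\text{Poisson}(x)$, with $0<x\le\ell\tau_j$. Put $\Xi=n^{1/100}\ell^2$. Then*
$$|1-x\,\mathbb Ef_j(N)|\le\min\Big(1,\frac{H_j}{L_j^2x}\Big),$$
$$\mathbb Ef_j(N)^2\lesssim\frac{\Xi^2}{(1+x)^2},\qquad \operatorname{Var}f_j(N)\lesssim\frac{\Xi^2}{(1+x)^3}.$$

*Proof.* Drop the index $j$. Summing the Poisson series gives
$$1-x\,\mathbb Ef(N)=\exp(-x)F_L(x/H).$$
For $y=\sin^2\vartheta$, we have $F_L(y)=\sin^2(L\vartheta)/(L^2\sin^2\vartheta)$. This proves the first bound when $x\le H$.

The coefficients of $T_L(1-2y)$ alternate in sign, so their absolute values sum to $T_L(3)\le6^L$. If $x>H$, then $H=\ell$, and
$$|F_L(x/\ell)|\le\frac{\ell}{L^2x}\Big(\frac{6x}\ell\Big)^L\le\frac{\ell}{L^2x}\exp(x),$$
because $L\le\ell/6$. The first bound follows in this case too.

The second term of $f(N)$ vanishes for $N>L-2$ and has absolute value at most $(6\ell/H)^L\le n^{1/100}$. It is therefore bounded by $\Xi/(N+1)^2$. Hence
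$$|f(N)|\lesssim\frac{\Xi}{N+1},\qquad |f(N+1)-f(N)|\lesssim\frac{\Xi}{(N+1)^2}.$$
Now use $\mathbb E(N+1)^{-m}\le\min(1,m!/x^m)$ and the Poisson Poincaré inequality $\operatorname{Var}f(N)\le x\,\mathbb E\{f(N+1)-f(N)\}^2$. ∎

**Proof of Proposition 6.2.** We bound the two terms in Lemma B.3.

*Bias at one level.* Let $c\in\mathcal D_j$ have sibling $c'$ and parent $C$. If $q_{c'}=0$, then $\hat D_c=0=w_c-w_C$. Otherwise,
$$w_c-w_C=\frac{p_cq_{c'}-p_{c'}q_c}{q_cq_C}=\frac{q_{c'}}{q_C}(w_c-w_{c'}).$$
Write $\phi(x)=x\,\mathbb Ef_j(\text{Poisson}(x))$. Independence of the batches gives
$$\mathbb E\hat D_c=(w_c-w_C)\,\phi(x_c)\,\phi(x_C).$$
Put $\theta_j=H_j/(\nu L_j^2)$. Since $x_c\le x_C\le\ell\tau_j$, Lemma B.4 gives $|1-\phi(x_c)\phi(x_C)|\le3\min(1,\theta_j/q_c)$. Therefore
$$q_c\,|\mathbb E\hat D_c-(w_c-w_C)|\le3\min(q_c,q_{c'},\theta_j)\,|w_c-w_{c'}|. \tag{B.2}$$
We also have $\min(q_c,q_{c'})\le B2^{-j}/\max(w_c,w_{c'})$. So the right side of (B.2) is at most $3\operatorname{osc}_C(\Phi_j\circ w)$, where
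$$\Phi_j(u)=\int_1^u\min(\theta_j,B2^{-j}/y)\,dy .$$
Let
$$\zeta_j=\frac{\theta_j}{\rho B2^{-j}}=\frac{2\min(1,1/\tau_j)}{\rho L_j^2}.$$
Bound the integrand by $\theta_j^s(B2^{-j}/y)^{1-s}$, once with $s=1$ and once with $s=1/(2M)$. This yields $\Phi_j(1/\rho)\lesssim2^{-j}\min(\zeta_j,\zeta_j^{1/(2M)})$. By Lemma B.2, the sum of (B.2) over level $j$ is at most a constant times
$$(\ell/n)^{1/M}\,\tau_j^{1/M}\min(\zeta_j,\zeta_j^{1/(2M)}).$$

*Summing the levels.* Recall that $z=1/(\rho\ell^2)$ and that the $\tau_j$ form a geometric sequence. Omit the common factor $(\ell/n)^{1/M}$.

- If $\tau_j\ge\max(1,z)$, then $\zeta_j\lesssim z/\tau_j$. These levels sum to $O(z\max(1,z)^{1/M-1})=O(\min(z,z^{1/M}))$.
- If $1\le\tau_j<z$, the terms are $O((z\tau_j)^{1/(2M)})$. They sum to $O(z^{1/M})$ and occur only when $z>1$.
- If $\tau_j<1$, then $\zeta_j\lesssim z\log^2(6/\tau_j)$. These levels sum to $O(\min(z,z^{1/(2M)}))=O(\min(z,z^{1/M}))$.

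By (A.3), the total is $O(\varepsilon_n)$. The root contributes $q_ow_o\exp(-x_o)\le1/(\nu\rho)$. The true increments telescope to $w_J$, and Lemma B.2 gives
$$\|w-w_J\|_{L_1(\mathsf Q)}\lesssim(\ell/n)^{1/M}\ell^{-3}\log(1/\rho)\lesssim\varepsilon_n .$$
Hence $\|\mathbb E\hat w-w\|_{L_1(\mathsf Q)}\lesssim\varepsilon_n$.

*Fluctuation.* A product of independent Poisson variables with means $y,y'$ has variance $yy'(1+y+y')$. The first factor of $\hat D_c$ therefore has second moment $O(\rho^{-2}(1+x_c)^2(1+x_C)^2)$ and variance $O(\rho^{-2}(1+x_c)(1+x_C)^2)$. For independent factors,
$$\operatorname{Var}\prod_iZ_i\le\sum_i\operatorname{Var}(Z_i)\prod_{m\ne i}\mathbb EZ_m^2 .$$
Lemma B.4 now gives
$$\mathbb E\hat D_c^2\lesssim\Xi^4\rho^{-2},\qquad \operatorname{Var}\hat D_c\lesssim\frac{\Xi^4\rho^{-2}}{1+\nu q_c}.$$
The same calculation covers the root. Counts in disjoint boxes are independent, so Lemma B.3 applies. Its second term is
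$$O\big(\ell\,\Xi^2\rho^{-1}\sqrt{d/n}\big)=O(\ell^5n^{-0.355}).$$
This is $o(\varepsilon_n)$, because $\varepsilon_n\ge n^{-1/3}\ell^{-2}$. ∎

**Proof of Proposition 6.3.** Let $r_c$ be the Lebesgue average of $r$ on a box $c$, and put $h_c=\nu|c|/2$. Under $\mathcal P_u$, a respondent count in $c$ is Poisson with mean $h_cr_c$, and $w_c=1/r_c$. Fix $\epsilon\in(0,1)$ and set
$$\bar u=2(1-\epsilon)\sqrt{\gamma(M-1)\ell},\qquad \delta=\rho\exp(-2\gamma)/6 .$$

*Pilot.* Choose $j_0$ divisible by $M$ with $n2^{-j_0}\asymp\ell^2$, so that $\mathcal D_{j_0}$ consists of cubes. For each such cube, let $\hat r_c$ be its respondent count in batch 1 divided by $h_c$. Poisson tail bounds show that all $|\hat r_c-r_c|\le\delta$, except with probability smaller than every power of $n$. Since the final estimate is clipped, we may condition on a pilot with this property.

Let $c^-$ and $c^+$ be the neighbors of $c$ on its diagonal chain. Call $c$ *flat* if both exist and $\hat r_{c^+}-\hat r_{c^-}\le3\delta$. Call it *rough* otherwise.

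On $c$ we have $r_{c^-}\le r\le r_{c^+}$. So on a flat cube, $r$ is within $6\delta$ of $r^\circ$, the value $\hat r_c$ clipped to $[\rho,1]$. A rough cube with both neighbors has $r_{c^+}-r_{c^-}>\delta$. Each chain thus has at most $2+2/\delta$ rough cubes, and the rough cubes have total volume $O(2^{-j_0/M})=n^{-1/M+o(1)}$.

*Polynomials.* Put $u_j=\log(2^j/n)$, and now let $J$ be the last level with $u_J<\bar u$. For $j_0<j\le J$, redefine
$$L_j=\Big\lceil\frac{\bar u-u_j}{M\gamma}\Big\rceil=O(\sqrt\ell).$$
There are $O(\sqrt\ell)$ such levels. On a rough cube, let $P_j$ be the degree-$L_j$ truncation of the Chebyshev series
$$\frac1t=\frac1{\sqrt\rho}\Big\{1+2\sum_{i\ge1}\exp(-\gamma i)\,T_i\Big(\frac{1+\rho-2t}{1-\rho}\Big)\Big\},\qquad t\in[\rho,1].$$
On a flat cube, let $P_j$ be the Taylor polynomial of $1/t$ at $r^\circ$ of degree $\lceil L_j/2\rceil$. In both cases, for $t$ between the infimum and supremum of $r$ on the cube,
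$$|P_j'(t)+t^{-2}|\lesssim L_j^2\exp(-\gamma L_j). \tag{B.3}$$
The first case uses $|T_i'|\le i^2$ on $[-1,1]$, and the second uses $|t-r^\circ|/r^\circ\le\exp(-2\gamma)$. The absolute monomial coefficients of $P_j$ sum to $\exp(O(L_j))$.

*Weights.* For a box $c$, replace each $t^i$ in $P_j$ by $(N_c^{(2)})_i/h_c^i$, where $(N)_i$ is the falling factorial. This gives an unbiased estimate $\hat P_j(c)$ of $P_j(r_c)$. Define
$$\hat D_c=\frac{h_c}{N^{(2)}_c+1}\quad(c\in\mathcal D_{j_0}),\qquad \hat D_c=\hat P_j(c)-\hat P_j(C)\quad(c\in\mathcal D_j,\ j_0<j\le J),$$
where $C$ is the parent of $c$. Use the sum of these levels as $\hat w$ in (2).

*Bias.* Level $j_0$ has bias $w_c\exp(-h_cr_c)$, which is negligible. By (B.3) and Lemma B.2, level $j>j_0$ contributes at most a constant times
$$L_j^2\exp(-\gamma L_j)\,2^{-j/M}\lesssim\ell\,n^{-1/M}\exp(-\bar u/M).$$
Stopping at $J$ adds $O(n^{-1/M}\exp(-\bar u/M))$. The total bias is $O(\ell^{3/2}n^{-1/M}\exp(-\bar u/M))$.

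*Fluctuation.* For $N\sim\text{Poisson}(x)$,
$$\mathbb E(N)_i^2=\sum_m\binom im^2m!\,x^{2i-m}\le x^i(x+i)^i .$$
The estimate of $r_c^i$ therefore has second moment at most $(1+i/h_c)^i$, and $1/h_c\asymp\exp(u_j)$ for a box of level $j$ or $j-1$. Now $L_j\log(1+L_j)=o(\ell)$, and
$$L_j\max(u_j,0)\le\frac{\bar u^2}{4M\gamma}+\bar u\le(1-\epsilon)(1-1/M)\ell+o(\ell).$$
Hence $\mathbb E\hat D_c^2\le n^{(1-\epsilon)(1-1/M)+o(1)}$ on rough cubes. On flat cubes the exponent is halved, and $(1-1/M)/2\le1-2/M$ because $M\ge3$. Using the volume of the rough cubes, at each level
$$\sum_cq_c\,\mathbb E\hat D_c^2\le n^{1-2/M-\epsilon/3+o(1)} .$$
All boxes used have $q_c\lesssim\ell^2/n$. The second term of Lemma B.3 is therefore at most $n^{-1/M-\epsilon/6+o(1)}$, which is smaller than the bias bound. We conclude that
$$\mathcal E_n(\mathcal P_u)\le n^{-1/M}\exp\Big\{-\frac{2(1-\epsilon)+o(1)}M\sqrt{\gamma(M-1)\log n}\Big\}.$$
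Since $\epsilon$ is arbitrary, this proves Proposition 6.3 and completes the proof of Theorem 4.2. ∎
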